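# The exact stepsize condition for a distributed hierarchical algorithm in multi-cluster constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the hierarchical projected gradient algorithm of Guo, Wen, Mao, Li, and Song (2017). Agents in a cluster work synchronously, virtual agents pad the clusters to a common size, and the estimate travels from cluster to cluster. We assume a fixed cyclic order, a compact convex constraint set in finite dimension, convex costs with Hölder continuous gradients, and nonincreasing, vanishing, non-summable stepsizes $\alpha_k$. For every number $m\ge2$ of clusters, all cluster sizes and every amount of padding, we determine exactly which stepsizes make the estimates converge to a single optimal solution on all such problems. For two clusters the condition is $\alpha_k=O(k^{-1/2})$. For $m\ge3$ it is $\sum_k k^{-1}(k\alpha_k^2)^p<\infty$ for every $p>\pi/(2\omega)$, where $\omega$ is an explicit angle. For equal clusters without padding, $\pi/(2\omega)=m/(m-2)$. Hence square summability is never necessary, while $1/\sqrt k$ guarantees convergence with two clusters but not with three. Whenever the condition fails, there is a problem with linear costs on which the estimates approach the optimal set but have no limit, from any initial point.

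*Keywords:* Distributed optimization; Projected gradient; Sequential communication; Virtual agent; Diminishing stepsize

## 1. Introduction

In power, wireless and sensor networks, agents often have to agree on one decision that minimizes the sum of their private costs. Gradient methods for this task communicate in two basic ways. In synchronous methods, all agents update and then average (Nedić, Ozdaglar, & Parrilo, 2010). In sequential, or incremental, methods, one estimate visits the agents in turn (Bertsekas, 2011; Nedić & Bertsekas, 2001). Guo et al. (2017) combined the two for clustered systems. They introduced virtual agents and proved convergence to an optimal solution for suitably diminishing stepsizes.

The standard guideline in this literature is $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. It excludes $\alpha_k=1/\sqrt k$, the usual choice in complexity bounds. Stepsizes that are not square summable have therefore been studied, for consensus-based methods, by Liu, Qiu, and Xie (2017) and Wang and Ren (2016). The usual argument for such stepsizes shows that the distance to the optimal set vanishes.

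However, when the optimal set is not a singleton, this does not show that the agents ever settle on a decision. Cominetti, Roshchina, and Williamson (2019) showed that under-relaxed cyclic projections onto three sets can oscillate forever for a specially chosen slowly decreasing parameter. Kong (2026) gave a convex example of nonconvergence under random sampling. It is also known that limit cycles of projections have a variational description for two sets but not for three (Baillon, Combettes, & Cominetti, 2012). These results do not locate the boundary between safe and unsafe stepsizes for sequential methods.

The contribution of this paper is to find that boundary for the hierarchical algorithm, under Assumptions 1 and 2 below. Theorem 1 gives a necessary and sufficient condition for each architecture with at least two clusters. It covers irregular nonincreasing stepsizes and the borderline cases. With one agent per cluster, it applies to the classical cyclic incremental projected gradient method.

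The main idea is to follow the limit cycles of the method as the stepsize decreases. Their shapes form an ordered chain, whose roughness controls the drift along the optimal set. A Fourier estimate and a rank argument bound this roughness. A Weierstrass-type curve shows that the exponent in the bound cannot be improved uniformly in the dimension, and produces the counterexamples.

Several ingredients are borrowed. Comparison with earlier iterates follows Shamir and Zhang (2013), and the last step of Lemma 4 is Opial's (1967) argument. Alternately tilted faces were used by Cominetti et al. (2019). Reusing coordinates at distant scales goes back to Assouad (1983). The chains resemble vertical curves in Heisenberg groups, which are known to be fractal in general (Antonelli & Young, 2024).

## 2. Problem formulation

Consider $m$ clusters $\mathcal A_1,\dots,\mathcal A_m$ with $n_i=|\mathcal A_i|\ge1$ agents. Virtual agents bring each cluster to a common size $N\ge\max_i n_i$. We call $(n_1,\dots,n_m;N)$ the *architecture* and put $\kappa_i=n_i/N$. Agent $a$ holds a cost $f_a:\mathbb R^n\to\mathbb R$, and the problem is
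$$\min_{x\in X}F(x),\qquad F=\frac1N\sum_a f_a, \tag{1}$$
where $X\subset\mathbb R^n$ is nonempty, compact and convex. Sums over $a$ run over real agents only. Let $F^\star$ be the optimal value and $X^\star$ the optimal set.

**Assumption 1.** Each $f_a$ is convex and differentiable, and $\nabla f_a$ is Hölder continuous on $X$ with some exponent $\nu\in(0,1]$.

In particular, $\|\nabla f_a\|\le L$ on $X$ for some $L$.

**Assumption 2.** The stepsizes $\alpha_k>0$ are nonincreasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.

**Remark 1.** Guo et al. (2017) assume only convexity and differentiability. Hölder continuity is an additional hypothesis, used to sum the error of the explicit gradient step.

Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on iteration or scale indices.

## 3. Distributed optimization algorithm

### 3.1. Preliminaries

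#### 3.1.1. Projection

The Euclidean projection $P_X$ is nonexpansive. For $y\in X$, we have $y=P_X[u]$ if and only if $u-y$ is normal to $X$ at $y$, that is, $\langle u-y,w-y\rangle\le0$ for all $w\in X$.

#### 3.1.2. Stepsize blocks

For $j\in\mathbb Z$, define
$$I_j=\{k:2^{-j-1}<\alpha_k\le2^{-j}\},\qquad W_j=\sum_{k\in I_j}\alpha_k^2 .$$
Each $I_j$ is a finite interval of integers, and it is empty for very negative $j$.

**Lemma 1.** *For $1\le p<\infty$, $W\in\ell^p$ if and only if $\sum_k k^{-1}(k\alpha_k^2)^p<\infty$. Also, $W\in\ell^\infty$ if and only if $\sup_k k\alpha_k^2<\infty$.*

**Proof.** Let $U_j=4^{-j}\#\{k:\alpha_k>2^{-j}\}$. Then $U_j\asymp\sum_{l<j}4^{l-j}W_l$, so $W\in\ell^p$ if and only if $U\in\ell^p$. Moreover,
$$\sum_k k^{p-1}\alpha_k^{2p}\asymp\sum_k k^{p-1}\sum_{j:\,2^{-j}<\alpha_k}4^{-jp}\asymp\sum_jU_j^p,$$
and $\sup_k k\alpha_k^2\asymp\sup_jU_j$. ∎

### 3.2. The algorithm

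We study the following form of the scheme, with a fixed cyclic order and one stepsize per cycle. Start from $x_1\in X$. In cycle $k$, set $x_{k,0}=x_k$, compute for $i=1,\dots,m$
$$\begin{aligned}
y_k^a&=P_X\big[x_{k,i-1}-\alpha_k\nabla f_a(x_{k,i-1})\big],\qquad a\in\mathcal A_i,\\
x_{k,i}&=(1-\kappa_i)\,x_{k,i-1}+\frac1N\sum_{a\in\mathcal A_i}y_k^a,
\end{aligned}\tag{2}$$
and set $x_{k+1}=x_{k,m}$. The sum is obtained by finite-time average consensus. The term $(1-\kappa_i)x_{k,i-1}$ is the contribution of the virtual agents, added by the leader. All estimates in cycle $k$ lie within $C\alpha_k$ of $x_k$, so it suffices to study $x_k$.

### 3.3. Main result

Define the *angle* $\omega$ of the architecture as follows. For $m\le2$, put $\omega=0$. For $m\ge3$, let $\omega\in(0,\pi/2)$ solve
$$\sum_{i=1}^m\arctan\Big(\frac{n_i}{2N-n_i}\cot\omega\Big)=\pi. \tag{3}$$
The left side decreases strictly from $m\pi/2$ to $0$, so the solution is unique.

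A stepsize sequence is *admissible* for an architecture if $x_k$ converges to a point of $X^\star$ for every dimension $n$, every problem (1) satisfying Assumption 1, and every $x_1\in X$.

**Theorem 1.** *Fix an architecture with $m\ge2$, and let Assumption 2 hold.*

*(a) If $m=2$, the stepsizes are admissible if and only if $\sup_k k\alpha_k^2<\infty$.*

*(b) If $m\ge3$, they are admissible if and only if*
$$\sum_{k=1}^\infty\frac{(k\alpha_k^2)^p}{k}<\infty\qquad\text{for every }p>\frac{\pi}{2\omega}. \tag{4}$$

*(c) If the relevant condition fails, there is a finite-dimensional problem with linear costs on which $x_k$ has no limit, for every $x_1\in X$.*

Section 4 proves sufficiency. Section 5 proves (c), and hence necessity.

## 4. Convergence analysis

### 4.1. The bilinear form of an architecture

For tuples $g=(g^a)$ of vectors in $\mathbb R^n$, use the inner product $\langle g,g'\rangle=\frac1N\sum_a\langle g^a,g'^a\rangle$. Define
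$$s_i(g)=\frac1N\sum_{a\in\mathcal A_i}g^a,\qquad v(g)=\sum_is_i(g),\qquad (Mg)^a=g^a+\sum_{l<i}s_l(g)\quad(a\in\mathcal A_i),$$
and
$$B(g,g')=\langle Mg,g'\rangle,\qquad q(g)=B(g,g)-\tfrac12\|v(g)\|^2,\qquad A(g,g')=B(g,g')-q(g).$$
Expanding gives $q(g)=\|g\|^2-\frac12\sum_i\|s_i(g)\|^2\ge\frac12\|g\|^2$. Thus $q$ comes from an inner product $q(\cdot,\cdot)$.

Let $V=\{g:v(g)=0\}$. For $b,b'\in V$, put
$$\delta(b,b')=B(b',b'-b)=-A(b',b)=A(b,b')+q(b'-b). \tag{5}$$
For $b,b'\in V$ and any $g$, we have $q(g)=B(b,g)+B(g-b,b)+q(g-b)$. Therefore
$$\begin{aligned}A(b,g)+A(g,b')&=A(b,b')+B(g-b,b'-b)-q(g-b)\\&\le A(b,b')+Cq(b'-b)-\tfrac12q(g-b).\end{aligned}\tag{6}$$

On $V$, write $B(b,b')=q((I+J)b,b')$, where $J$ is skew-adjoint with respect to $q$.

**Lemma 2.** *Every eigenvalue $\mathrm i\lambda$ of $J$ satisfies $|\lambda|\le\tan\omega$. In particular, $B$ is symmetric on $V$ if $m\le2$.*

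**Proof.** The forms act coordinatewise, so take $n=1$. Let $b$ be a complex eigenvector with $\lambda\ne0$, and write $s_i=s_i(b)$. The tuple with components $(Mb)^a-(1+\mathrm i\lambda)(b^a-s_i/2)$ is orthogonal to $V$. Its components therefore equal a constant, say $-S_0$. With $S_i=S_0+\sum_{l\le i}s_l$, this reads
$$\tfrac12(S_{i-1}+S_i)=\mathrm i\lambda\,(b^a-s_i/2),\qquad a\in\mathcal A_i .$$
Hence $b^a=s_i/\kappa_i$ throughout cluster $i$, and
$$S_{i-1}+S_i=\mathrm i\lambda\frac{2-\kappa_i}{\kappa_i}(S_i-S_{i-1}),\quad\text{equivalently}\quad S_i=S_{i-1}\exp\Big(-2\mathrm i\arctan\frac{\kappa_i}{(2-\kappa_i)\lambda}\Big). \tag{7}$$
We have $S_0\neq0$ because $b\ne0$, and $S_m=S_0$ because $v(b)=0$. So $\sum_i\arctan\frac{\kappa_i}{(2-\kappa_i)|\lambda|}$ is a positive multiple of $\pi$. This is impossible for $m\le2$. For $m\ge3$, it gives $|\lambda|\le\tan\omega$ by (3). ∎

### 4.2. A convergence criterion

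A *pass* is a quadruple $(\alpha,x,g,\varepsilon)$ with $\alpha>0$, $x\in X$ and $\|g^a\|\le L$, such that the points $y^a=x-\alpha(Mg)^a$ lie in $X$ and
$$\frac1N\sum_af_a(w^a)\ge\frac1N\sum_a\big[f_a(y^a)+\langle g^a,w^a-y^a\rangle\big]-\varepsilon\qquad\text{for all }w^a\in X. \tag{8}$$
To a pass we attach
$$E=F^\star-\frac1N\sum_af_a(y^a)-\alpha q(g)+\varepsilon,\qquad D(u)=\tfrac12\|x-u\|^2-\tfrac12\|x-\alpha v(g)-u\|^2 .$$

Cycle $k$ of (2) is a pass, with $g_k^a=(x_{k,i-1}-y_k^a)/\alpha_k$ and $\varepsilon_k=C\alpha_k^{1+\nu}$. Indeed, put $u=x_{k,i-1}$. Convexity and the projection inequality give, for $w\in X$,
$$f_a(w)\ge f_a(u)+\langle\nabla f_a(u),y_k^a-u\rangle+\langle g_k^a,w-y_k^a\rangle .$$
The first two terms on the right sum to at least $f_a(y_k^a)-C\alpha_k^{1+\nu}$. We write $E_k$, $D_k$ and $v_k=v(g_k)$ for this pass, so that $x_{k+1}=x_k-\alpha_kv_k$.

**Lemma 3.** *For any two passes, one of them marked by primes, and any $z\in X^\star$,*
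$$\alpha E+D(z)\ge0,\qquad E\le F^\star-F(x)+C\alpha+\varepsilon, \tag{9}$$
$$E'\le E+D(x')/\alpha+\alpha'A(g',g)+\varepsilon'. \tag{10}$$

**Proof.** For $w^a=u-t(Mg')^a\in X$, inequality (8) becomes
$$\frac1N\sum_af_a(w^a)-F^\star\ge-E-D(u)/\alpha-tB(g',g).$$
The choice $(u,t)=(z,0)$ gives the first part of (9), and $(u,t)=(x',\alpha')$ gives (10). The second part of (9) follows from $\|y^a-x\|\le C\alpha$. ∎

In particular, $E_k\le C\alpha_k$.

**Lemma 4.** *Under Assumptions 1 and 2, $\operatorname{dist}(x_k,X^\star)\to0$. If in addition $\liminf_K\sum_{k\le K}\alpha_kE_k<\infty$, then $x_k$ converges to a point of $X^\star$.*

**Proof.** Let $d_k=\operatorname{dist}(x_k,X^\star)$. By (9),
$$d_{k+1}^2\le d_k^2-2\alpha_k\big(F(x_k)-F^\star-C\alpha_k\big).$$
Fix $\eta>0$. For large $k$, if $d_k\ge\eta$ then $d_k^2$ drops by at least $c\alpha_k$, and otherwise $d_{k+1}\le\eta+C\alpha_k$. Since $\sum\alpha_k=\infty$, we get $\limsup d_k\le\eta$.

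Under the additional hypothesis, the nonnegative series $\sum_k(\alpha_kE_k+D_k(z))$ converges for each $z\in X^\star$, because $D_k(z)$ telescopes. Subtracting the series for $z$ and $z'$ shows that $\langle x_k,z-z'\rangle$ converges. If $z$ and $z'$ are both cluster points of $x_k$, this forces $z=z'$. ∎

### 4.3. Roughness of chains

Let $m\ge3$ and $\theta_0=1-2\omega/\pi\in(0,1)$. A sequence $(b_j)$ in $V$ is a *chain* if $A(b_j,b_l)\ge0$ whenever $j<l$.

**Lemma 5.** *There is $\theta\in(\theta_0,1)$, depending only on $n$ and the architecture, such that every bounded chain satisfies $\sum_j\delta(b_j,b_{j+1})^{1/\theta}<\infty$.*

**Proof.** *Step 1: a rank inequality.* For $i\le j\le l$ in a chain, (5), (6) and $q(b_l-b_j)\le2q(b_l-b_i)+2q(b_j-b_i)$ give
$$\delta(b_i,b_j)+\delta(b_j,b_l)\le C_0\,\delta(b_i,b_l).$$
So for a chain $b_0,\dots,b_K$, all entries of the matrix $(A(b_j,b_l))_{j,l}$ have modulus at most $C_0^2\delta(b_0,b_K)$. This matrix has zero diagonal and rank at most $R=\dim V+1$.

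Consider the compact set of matrices of this size with zero diagonal, rank at most $R$, and entries in $[-1,1]$. Suppose the upper triangle of such a matrix vanishes. Then at most $R$ of its subdiagonal entries $(j+1,j)$ are nonzero, since their rows and columns form an invertible triangular submatrix.

Hence, on the compact subset where the subdiagonal has absolute sum at least $R+1$, the absolute sum of the upper triangle is bounded away from zero. After rescaling, we obtain
$$\sum_{j<K}\delta(b_j,b_{j+1})\le C_1\,\delta(b_0,b_K)+C(K)\sum_{j<l}A(b_j,b_l), \tag{11}$$
where $C_1=(R+1)C_0^2$ does not depend on $K$.

*Step 2: integration over scales.* Restrict $\theta$ to $[\theta_0,\theta_1]$, where $\theta_1=(1+\theta_0)/2$. Take a finite piece of the chain. All constants below are uniform in $\theta$ and in the piece. Put $\delta_j=\delta(b_j,b_{j+1})$ and $Z=\sum_j\delta_j^{1/\theta}$, and assume $Z>0$.

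Tile $[0,1]$ by consecutive intervals of lengths $e_j=\delta_j^{1/\theta}/Z$. Let $b(s)$, $s\in\mathbb R$, be the step function that jumps from $b_j$ to $b_{j+1}$ at the midpoint of the $j$th interval. Define
$$\Delta(t)=\int\delta(b(s),b(s+t))\,ds,\qquad \Lambda(t)=\int A(b(s),b(s+t))\,ds,$$
$$I_\Delta=\int_0^1\frac{\Delta(t)}{t^{1+\theta}}\,dt,\qquad I_\Lambda=\int_0^1\frac{\Lambda(t)}{t^{1+\theta}}\,dt.$$
On $(0,1]$ we have $0\le\Lambda\le\Delta\le C$. Both integrals are finite because $b$ has finitely many jumps.

Apply (11) to $b(s),b(s+t),\dots,b(s+Kt)$ and integrate in $s$:
$$K\Delta(t)\le C_1\Delta(Kt)+KC(K)\sum_{l=1}^K\Lambda(lt).$$
Fix $K$ so large that $C_1K^{\theta_1}\le K/2$. Multiply by $t^{-1-\theta}$ and integrate over $(0,1/K)$. The first term on the right contributes $C_1K^\theta I_\Delta$ and can be absorbed. This gives
$$I_\Delta\le C_2(1+I_\Lambda). \tag{12}$$

*Step 3: a Fourier estimate.* Let $\tilde b=b\,\mathbf 1_{[-1,2]}$. Define $\tilde\Lambda$ from $\tilde b$ as above, and let $\tilde Q(t)=\int q(\tilde b(s+t)-\tilde b(s))\,ds$. For $t\le1$, we have $|\tilde\Lambda-\Lambda|\le Ct$ and $\tilde Q\le\Delta+Ct$. For $t\geq1$, both $\tilde\Lambda$ and $\tilde Q$ are bounded.

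Expand $\tilde b$ in a $q$-orthonormal complex eigenbasis of $J$, with eigenvalues $\mathrm i\lambda_r$. Let $\hat b_r$ be the unitary Fourier transforms of the coordinates. By Plancherel's theorem,
$$\tilde\Lambda(t)=\sum_r\int\operatorname{Re}\big[(1+\mathrm i\lambda_r)(e^{-\mathrm i\xi t}-1)\big]|\hat b_r|^2d\xi,\qquad \tilde Q(t)=\sum_r\int2(1-\cos\xi t)|\hat b_r|^2d\xi .$$
We use the classical formula
$$\int_0^\infty(e^{-\mathrm i\xi t}-1)\,t^{-1-\theta}dt=\Gamma(-\theta)|\xi|^\theta e^{\mathrm i\,\mathrm{sgn}(\xi)\pi\theta/2},\qquad\Gamma(-\theta)<0. \tag{13}$$
Together with Lemma 2, it yields
$$\int_0^\infty\frac{\tilde\Lambda(t)}{t^{1+\theta}}dt\le\eta(\theta)\int_0^\infty\frac{\tilde Q(t)}{t^{1+\theta}}dt,\qquad\eta(\theta)=\tfrac12\Big(\tan\omega\,\tan\frac{\pi\theta}2-1\Big).$$
Thus $I_\Lambda\le\eta(\theta)I_\Delta+C$. Since $\eta(\theta_0)=0$, we can fix $\theta>\theta_0$ with $C_2\eta(\theta)\le1/2$. The coefficient of $I_\Lambda$ in (12) comes from (11) alone, so this choice can be made independently of the chain. Now (12) gives $I_\Delta\le C$.

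*Step 4.* Pairs $(s,s+t)$ lying in opposite halves of the $j$th interval contribute at least $c\,\delta_je_j^{1-\theta}$ to $I_\Delta$. Summing over $j$ gives $cZ^\theta\le I_\Delta\le C$, uniformly over finite pieces. ∎

**Remark 2.** Finite dimension enters Step 1 through the rank. It gives the strict inequality $\theta>\theta_0$, which settles the borderline stepsizes in (4).

### 4.4. Sufficiency for three or more clusters

Assume (4). By Lemma 1, $W\in\ell^p$ for all $p>1/(1-\theta_0)$.

*Reference cycles.* For $j\in\mathbb Z$, replace the first line of (2) by the proximal step
$$y^a=\arg\min_{y\in X}\big\{f_a(y)+2^{j-1}\|y-x_{i-1}\|^2\big\}.$$
The resulting cycle map is continuous from $X$ to $X$, so it has a fixed point $\bar x_j$. At this fixed point, put $b_j^a=2^j(x_{i-1}-y^a)$.

The vector $b_j^a-\nabla f_a(y^a)$ is normal to $X$ at $y^a$. This gives (8) with $\varepsilon=0$, and testing the normal against $x_{i-1}$ gives $\|b_j^a\|\le L$. So $(2^{-j},\bar x_j,b_j,0)$ is a pass with $b_j\in V$ and $D\equiv0$. Let $G_j$ be its value of $E$. By Lemma 3,
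$$0\le G_j\le C2^{-j},\qquad G_j\le G_l+2^{-j}A(b_j,b_l)\quad\text{for all }j,l. \tag{14}$$
Adding the inequalities for $(j,l)$ and $(l,j)$, and using (5), gives
$$(2^{-j}-2^{-l})A(b_j,b_l)\ge2^{-l}q(b_l-b_j).$$
Hence $(b_j)$ is a bounded chain. With $\theta$ from Lemma 5, both
$$\delta_j=\delta(b_j,b_{j+1})\qquad\text{and}\qquad\hat\delta_j=\sum_{l\in\mathbb Z}(1+|l|)^{-2}\delta_{j+l}$$
belong to $\ell^{1/\theta}$.

Iterating (14) gives $2^jG_j\le\sum_{l\ge0}2^{-l}\delta_{j+l}\le C\hat\delta_j$. Also, for $r\ge1$,
$$\delta(b_{j-r},b_j)=\sum_{l=j-r}^{j-1}\big[\delta_l+B(b_j-b_{l+1},b_{l+1}-b_l)\big]\le Cr\sum_{l=j-r}^{j-1}\delta_l\le Cr^3\hat\delta_j,$$
where we used $q(b_{l+1}-b_l)\le\delta_l$.

*Comparison with the iterates.* Let $k\in I_j$ and $r\ge1$. Two applications of (10) give
$$E_k\le G_j+\alpha_kA(g_k,b_j)+\varepsilon_k,$$
$$0\le G_{j-r}\le E_k+D_k(\bar x_{j-r})/\alpha_k+2^{r-j}A(b_{j-r},g_k).$$
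By (6), $A(g_k,b_j)\le C\delta(b_{j-r},b_j)-A(b_{j-r},g_k)$. Combining these three bounds,
$$\alpha_kE_k\le Cr^3\hat\delta_j\alpha_k^2+\alpha_k\varepsilon_k+2^{j-r}\alpha_k\big(\alpha_kE_k+D_k(\bar x_{j-r})\big).$$
On $I_j$, the weights $2^{j-r}\alpha_k$ are nonincreasing and at most $2^{-r}$. Summation by parts therefore bounds the total of the $D_k$ terms by $2^{-r}\operatorname{diam}(X)^2$. Since $E_k\le C\alpha_k$ and $W$ is bounded,
$$\sum_{k\in I_j}\alpha_kE_k\le C\big(r^3W_j\hat\delta_j+2^{-r}+2^{-j\nu}W_j\big). \tag{15}$$

Choose $p$ with $1/(1-\theta_0)<p<1/(1-\theta)$. For each nonempty block, let $r=r_j$ be the least positive integer with $2^{-r}\le W_j^p$. Then $\sum_j2^{-r_j}<\infty$. Moreover $r_j\le C(1+|\log W_j|)$ and $p(1-\theta)<1$, so
$$r_j^3W_j\le CW_j^{p(1-\theta)}\in\ell^{1/(1-\theta)}.$$
By Hölder's inequality, the right side of (15) is summable over the nonempty blocks. Lemma 4 now gives convergence. ∎

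### 4.5. Sufficiency for two clusters

Assume $\alpha_k=O(k^{-1/2})$, and let $t_k=\sum_{l\le k}\alpha_l$. Fix $\rho>0$ with $\rho\alpha_kt_k\le1/2$ for all $k$, and put
$$c_k=\frac{\rho}{1/\alpha_k-\rho t_{k-1}}\le2\rho\alpha_k,\qquad\eta_k=c_k\alpha_k\in(0,1).$$
Since $1-\eta_k=(1/\alpha_k-\rho t_k)/(1/\alpha_k-\rho t_{k-1})$ and $\alpha_{k+1}\le\alpha_k$,
$$c_{k+1}(1-\eta_k)\le c_k. \tag{16}$$
Thus $c_{k+1}-c_k\le C\alpha_k^3$, and the positive sequence $(c_k)$ has bounded variation.

For $l<k$, let $\pi_{kl}=\eta_l\prod_{l<i<k}(1-\eta_i)$. For any sequence $u$, write $[u]_k=\sum_{l<k}\pi_{kl}u_l$. Then $[1]_k\le1$ and $[u]_{k+1}=[u]_k+\eta_k(u_k-[u]_k)$. By induction, $[1/\alpha]_k=\rho t_{k-1}$.

Write $g_k=\tilde g_k+Rv_k$, where $\tilde g_k$ is the $q$-orthogonal projection of $g_k$ onto $V$ and $R$ is a fixed linear map. By Lemma 2, $B$ coincides with $q(\cdot,\cdot)$ on $V$. Since $q(g_l)\ge q(\tilde g_l)$,
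$$A(g_l,g_k)\le\tfrac12q(\tilde g_k)-\tfrac12q(\tilde g_l)+B(\tilde g_l,Rv_k)+B(Rv_l,g_k).$$

Put $Y_k=E_k/\alpha_k+\frac12q(\tilde g_k)\le C$. Apply (10) with cycle $l$ primed and cycle $k$ unprimed, multiply by $\eta_k\pi_{kl}/\alpha_l$, and sum over $l<k$. Using $\eta_k(1/\alpha_k-\rho t_{k-1})=\rho\alpha_k$, we get
$$\begin{aligned}\rho\alpha_kE_k\le{}&[Y]_{k+1}-[Y]_k+\sum_{l<k}\frac{c_k\pi_{kl}}{\alpha_l}D_k(x_l)+B\big(c_k[\tilde g]_k,R(x_k-x_{k+1})\big)\\&+\eta_kB(R[v]_k,g_k)+\eta_k[\varepsilon/\alpha]_k .\end{aligned}$$
The first difference telescopes to at most $C$. The other four terms also have partial sums bounded above:

1. By (16), $c_k\pi_{kl}$ is nonincreasing in $k$. For fixed $l$, the $D_k$ terms therefore sum to at most $c_{l+1}\eta_l\|x_{l+1}-x_l\|^2/(2\alpha_l)\le C\alpha_l^4$, which is summable in $l$.
2. The sequence $c_k[\tilde g]_k$ has bounded variation and $x_k$ is bounded, so summation by parts bounds the next term.
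3. The vector $e_k=[v]_k+c_kx_k$ satisfies $e_{k+1}=(1-\eta_k)e_k+\eta_kc_kx_k+(c_{k+1}-c_k)x_{k+1}$. The last two summands are absolutely summable. Hence $\sum\eta_k\|e_k\|<\infty$, and so $\sum\eta_k\|[v]_k\|<\infty$.
4. Since $\sum_{k>l}\eta_k\pi_{kl}\le\eta_l$, the final terms sum to at most $C\sum_l\alpha_l^{2+\nu}<\infty$.

Lemma 4 gives convergence. The same proof applies to $m=1$. ∎

## 5. Construction of divergent problems

Suppose the condition of Theorem 1 fails. By Lemma 1, $W\notin\ell^p$, where $p=\infty$ if $m=2$, and $p$ is some finite number greater than $\pi/(2\omega)$ if $m\ge3$. Put
$$\theta=1-1/p,\qquad\mu=1-\mathrm i\tan\omega .$$
We regard $\mathbb C^d$ as a real Euclidean space with inner product $(u,u')=\operatorname{Re}\sum_l u_l\overline{u'_l}$, so that $(\mu u,u)=\|u\|^2$. Auxiliary notation in this section is independent of Section 4.

### 5.1. A rough curve

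**Lemma 6.** *There are a finite $d$, constants $T\in(0,1]$ and $c_1,c_2>0$, and a bounded curve $\zeta:[0,T]\to\mathbb C^d$ such that, for $s\le t$,*
$$(\mu\zeta(s),\zeta(t)-\zeta(s))\ge c_1(t-s)^\theta,\qquad(\mu\zeta(t),\zeta(t)-\zeta(s))\le c_2(t-s)^\theta. \tag{17}$$

**Proof.** If $m=2$, take $\zeta(t)=1+t$. Let $m\ge3$. Write $u=t-s>0$, and let $\Delta$ denote the increment from $s$ to $t$. For $\lambda>1$ and an integer $d_0$, define
$$\chi_l(t)=\lambda^{-l\theta/2}e^{-\mathrm i\lambda^lt},\qquad\chi(t)=\sum_{l\ge0}\chi_l(t)\,e_{l\bmod d_0}\in\mathbb C^{d_0}.$$

The diagonal terms of $(\mu\chi(s),\Delta\chi)$ sum to $u^\theta\sum_{l\ge0}\Psi(\lambda^lu)$, where $\Psi(\xi)=\xi^{-\theta}\operatorname{Re}[\mu(e^{\mathrm i\xi}-1)]$. The function $x\mapsto\Psi(e^x)$ is continuous and decays exponentially at both ends. So, by (13), as $\lambda\downarrow1$ and uniformly in $u$,
$$\log\lambda\sum_{l\in\mathbb Z}\Psi(\lambda^lu)\to|\mu|\,\Gamma(-\theta)\cos(\omega+\pi\theta/2).$$
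The limit is positive because $1-2\omega/\pi<\theta<1$. Fix $\lambda$ and $c_1>0$ such that the sum over $\mathbb Z$ is always at least $4c_1$. The terms with $l<0$ total $O(u^{1-\theta})$. For small $T$, the diagonal terms therefore sum to a value in $[3c_1u^\theta,Cu^\theta]$.

The cross terms come from pairs $l<l'$ with $l\equiv l'\pmod{d_0}$. Each pair contributes
$$\Delta(\mu\chi_l,\chi_{l'})-(\mu\Delta\chi_l,\chi_{l'}(t))+(\mu\chi_{l'}(s),\Delta\chi_l).$$
The first summands add up to $\Delta H$, where $H=\sum(\mu\chi_l,\chi_{l'})$ over these pairs. The other summands have total modulus at most
$$2|\mu|\sum_{r\ge1}\lambda^{-rd_0\theta/2}\sum_{l\ge0}\lambda^{-l\theta}\min(2,\lambda^lu).$$
The inner sum is $O(u^\theta)$, so this is at most $c_1u^\theta$ for large $d_0$. Since $\sum_l|\Delta\chi_l|\le Cu^{\theta/2}$, we also have $|\Delta H|+\|\Delta\chi\|\le Cu^{\theta/2}$.

Append the real coordinate $\chi_*=\sqrt{H_0-2H}$, where $H_0$ is a large constant. It contributes
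$$\chi_*(s)\Delta\chi_*=-\Delta H-\tfrac12(\Delta\chi_*)^2,$$
and $\frac12(\Delta\chi_*)^2\le c_1u^\theta$ when $H_0$ is large enough. Thus $\zeta=(\chi,\chi_*)$ satisfies $c_1u^\theta\le(\mu\zeta(s),\Delta\zeta)\le Cu^\theta$. Adding $\|\Delta\zeta\|^2\le Cu^\theta$ gives the second part of (17). ∎

### 5.2. Convex interpolation

Put $\rho=1+c_2/c_1$ and $\sigma_j=\alpha_1\rho^{-j}$ for $j\ge0$.

**Lemma 7.** *Let $\gamma_j\ge0$ satisfy $\sum_j\gamma_j^{1/\theta}\le T$, and put $G_j=c_2\sum_{l\ge j}\sigma_{l+1}\gamma_l\le c_1\sigma_j$. There are a convex function $G:\mathbb C^d\to\mathbb R$ and a bounded path $z(s)$, $0<s\le\alpha_1$, such that*
$$-s\mu z(s)\in\partial G(z(s)). \tag{18}$$
*The function $\Phi(s)=G(z(s))$ is nonnegative and nondecreasing, with $\Phi(\sigma_j)=G_j$. The functions $sz(s)$, $s\|z(s)\|^2$ and $\Phi(s)$ are Lipschitz and $O(s)$.*

**Proof.** Let $\zeta_j=\zeta\big(\sum_{l<j}\gamma_l^{1/\theta}\big)$. For $j<j'$, (17) gives
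$$G_j-G_{j'}\le c_1\sigma_j\max_{j\le l<j'}\gamma_l\le\sigma_j(\mu\zeta_j,\zeta_{j'}-\zeta_j),$$
$$G_j-G_{j'}\ge c_2\sigma_{j'}\sum_{j\le l<j'}\gamma_l\ge\sigma_{j'}(\mu\zeta_{j'},\zeta_{j'}-\zeta_j).$$
Hence the finite convex function
$$G(z)=\sup_j\big\{G_j-\sigma_j(\mu\zeta_j,z-\zeta_j)\big\}$$
satisfies $G(\zeta_j)=G_j$ and $-\sigma_j\mu\zeta_j\in\partial G(\zeta_j)$.

The operator $\partial G+s\mu I$ is maximal monotone and strongly monotone. So (18) has a unique solution, and $z(\sigma_j)=\zeta_j$. For $s>s'$, write $z=z(s)$ and $z'=z(s')$. Monotonicity of $\partial G$ gives
$$s\|z-z'\|^2\le(s-s')(\mu z',z'-z).$$
Taking $s'=\sigma_j<s$ shows that $z(\cdot)$ is bounded. It follows that $s\|z-z'\|\le C(s-s')$. The subgradient inequalities now give
$$0\le s'(\mu z',z'-z)\le\Phi(s)-\Phi(s')\le s(\mu z,z'-z)\le C(s-s').$$
Since $G_j\to0$, all the claims follow. ∎

### 5.3. An oscillating coordinate

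For $m\ge3$, define $S_i$ by (7) with $S_0=1$ and $\lambda=-\tan\omega$. For $m=2$, let $S_i=(-1)^i$. In both cases $S_m=S_0$ and $S_i\ne S_{i-1}$. Put
$$\phi_i=\frac{S_i-S_{i-1}}{\kappa_i},\qquad\psi_i=\Big(1-\frac{\kappa_i}2\Big)\phi_i,\qquad w_i=\psi_i\overline{\phi_i}>0,\qquad w=\sum_i\kappa_iw_i .$$
The first form of (7) gives
$$S_{i-1}+\phi_i=\mu\psi_i. \tag{19}$$

We apply Lemma 7 to two sequences $\gamma^\pm$, chosen below, and obtain $G^\pm$, $z^\pm$ and $\Phi^\pm$. Define $\tau_k\in[-1,1]$ recursively from $\tau_1=0$. Given $\tau_k$, set
$$s_k^\pm=\frac{\alpha_k}{2\pm\tau_k}\in[\alpha_k/3,\alpha_k],\qquad u_k=\alpha_k\big(\Phi^+(s_k^+)-\Phi^-(s_k^-)\big).$$
Starting from $\tau_{k,0}=\tau_k$, let
$$\tau'_{k,i}=P_{[-1,1]}[\tau_{k,i-1}+w_iu_k],\qquad\tau_{k,i}=(1-\kappa_i)\tau_{k,i-1}+\kappa_i\tau'_{k,i},\qquad\tau_{k+1}=\tau_{k,m}.$$
All moves within a cycle have the same sign. Hence $|\tau'_{k,i}-\tau_k|\le C|\tau_{k+1}-\tau_k|$, and $\tau_{k+1}-\tau_k$ lies between $0$ and $wu_k$. It equals $wu_k$ when no projection is active.

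**Lemma 8.** *The sequences $\gamma^\pm$ can be chosen so that $\sum_k\alpha_k|\tau_{k+1}-\tau_k|<\infty$ and every point of $[-\frac12,\frac12]$ is a cluster point of $\tau_k$.*

**Proof.** For $j\ge1$, let $W'_j$ be the sum of $\alpha_k^2$ over the indices with $3\sigma_j\le\alpha_k<3\sigma_{j-1}$. Each such range meets boundedly many dyadic ranges, and conversely, so $W'\notin\ell^p$. For $\alpha_k$ in the $j$th range,
$$\Phi^\pm(s_k^\pm)\ge G_j^\pm\ge c_2\gamma_j^\pm\alpha_k/(3\rho^2). \tag{20}$$

Start from $k_0=1$ and $j'_0=0$. At stage $l=1,2,\dots$, make three choices:

1. Choose $j_l>j'_{l-1}$ with $3\sigma_{j_l}\le\alpha_{k_{l-1}}$ and $wc_1\sigma_{j_l}\sum_{k<k_{l-1}}\alpha_k\le1$.
2. Choose $j'_l$ and numbers $\gamma_j\ge0$, $j_l<j<j'_l$, with $\sum\gamma_j^{1/\theta}\le2^{-l}T$ and $wc_2\sum\gamma_jW'_j\ge9\rho^2$. This is possible by duality, because no tail of $W'$ lies in $\ell^p$.
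3. Choose $k_l$ with $\alpha_{k_l}\le\min(\sigma_{j'_l},2^{-l})$.

Let $\gamma^+$ consist of the values from odd stages and $\gamma^-$ of those from even stages, with zeros elsewhere.

Let $l$ be odd, and consider the window $k_{l-1}\le k<k_l$. It contains every index counted in $W'_j$ for $j_l<j<j'_l$. By (20), $w\sum\alpha_k\Phi^+(s_k^+)\ge3$ over the window. In the same window,
$$\Phi^-(s_k^-)\le G^-_{j'_{l-1}}=G^-_{j_{l+1}}\le c_1\sigma_{j_{l+1}},$$
so $w\sum\alpha_k\Phi^-(s_k^-)\le1$ by the first choice at stage $l+1$. The downward variation of $\tau$ in the window is thus at most $1$, and its total variation is at most $4$.

Since $u_k\to0$, for large odd $l$ some $\tau_k$ with $k_{l-1}\le k\le k_l$ exceeds $1/2$. Otherwise the upper constraint would never be active, and $\tau$ would rise by at least $3-1=2$, a contradiction.

Even stages are symmetric. As $\tau_{k+1}-\tau_k\to0$, the claim on cluster points follows. Finally, $\sum_k\alpha_k|\tau_{k+1}-\tau_k|\le4\sum_l\alpha_{k_{l-1}}<\infty$. ∎

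### 5.4. Proof of Theorem 1(c)

*The problem.* The variable is $x=(\xi,\tau,r)$, with $\xi=(\xi^+,\xi^-)\in\mathbb C^{2d}$, $\tau\in\mathbb R$ and $r\in\mathbb R^m$. Let $\mathcal Z$ be a closed ball containing both paths $z^\pm$. Define the convex Lipschitz function
$$h(\xi,\tau)=\sum_\pm\max_{z\in\mathcal Z}\big\{(z,\xi^\pm)-(2\pm\tau)G^\pm(z)\big\}.$$
Let $X$ be the intersection of a large closed ball with
$$\big\{|\tau|\le1,\quad r_i\ge w_i\,h(\xi/\psi_i,\tau)\ \text{ for }i=1,\dots,m\big\}.$$

Let $e_i$ be the unit vectors of $\mathbb R^m$ and $\mathbf 1$ their sum. Since $\prod_i(1-\kappa_i)<1$, the recursion
$$\varrho_i=(1-\kappa_i)\varrho_{i-1}+\kappa_i(\mathbf 1-e_i)$$
has a solution with $\varrho_m=\varrho_0$. Give every agent of cluster $i$ the linear cost
$$f_a(x)=\big\langle e_i+K(\varrho_{i-1}-\mathbf 1+e_i),\,r\big\rangle .$$
The constant $K$ and the radius of the ball are fixed below.

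*An approximate trajectory.* Put $z_k=(z^+(s_k^+),z^-(s_k^-))$ and $\mathbf w=(w_1,\dots,w_m)$. Define
$$H_k(\tau)=-\sum_\pm(2\pm\tau)\big(s_k^\pm\|z_k^\pm\|^2+\Phi^\pm(s_k^\pm)\big),$$
$$\tilde x_{k,i}=\big(-\alpha_kS_iz_k,\ \tau_{k,i},\ H_k(\tau_k)\mathbf w+\alpha_kK\varrho_i\big).$$

Fix $k$ and $i\geq 1$. Write $\tau'=\tau'_{k,i}$ and $\hat\xi^\pm=-(2\pm\tau')s_k^\pm\mu z_k^\pm$. By (18), the maxima defining $h(\hat\xi,\tau')$ are attained at $z_k^\pm$. Therefore
$$h(\hat\xi,\tau')=H_k(\tau'),\qquad(z_k,-u_k/\alpha_k)\in\partial h(\hat\xi,\tau').$$

Consider the point
$$y=\big(\psi_i\hat\xi,\ \tau',\ H_k(\tau')\mathbf w+\alpha_kK(\mathbf 1-e_i)\big).$$
It satisfies the $i$th constraint with equality. Because $h$ is Lipschitz and $\hat\xi=O(\alpha_k)$, it satisfies the other constraints for a large $K$ independent of $k$. Fix such a $K$, and take the ball large enough to contain all these points. Then $y\in X$.

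The vectors
$$\alpha_k\big(\phi_iz_k,\,-w_iu_k/\alpha_k,\,-e_i\big)\qquad\text{and}\qquad\big(0,\ \tau_{k,i-1}+w_iu_k-\tau',\ 0\big)$$
are normal to $X$ at $y$. They come from the $i$th constraint and from $|\tau|\le1$, respectively. Adding both to $y$ gives a point whose projection onto $X$ is $y$. By (19), that point equals
$$\tilde x_{k,i-1}-\alpha_k\nabla f_a+O(\alpha_k|\tau'-\tau_k|),\qquad a\in\mathcal A_i .$$
Again by (19),
$$(1-\kappa_i)\tilde x_{k,i-1}+\kappa_iy=\tilde x_{k,i}+O(\alpha_k|\tau'-\tau_k|).$$
Since $P_X$ is nonexpansive, step $i$ of (2) maps $\tilde x_{k,i-1}$ to within $C\alpha_k|\tau_{k+1}-\tau_k|$ of $\tilde x_{k,i}$.

Between cycles, the Lipschitz bounds of Lemma 7 give
$$\|\tilde x_{k+1,0}-\tilde x_{k,m}\|\le C\big(\alpha_k-\alpha_{k+1}+\alpha_k|\tau_{k+1}-\tau_k|\big).$$
By Lemma 8, all these errors are summable.

*Divergence.* With linear costs, each step of (2) is nonexpansive on the whole space. So for any true trajectory, $\|x_k-\tilde x_{k,0}\|$ is nonincreasing up to summable errors, and it converges.

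If $x_k$ had a limit, all cluster points of $\tilde x_{k,0}$ would lie at the same distance from it. By Lemma 8, these cluster points include the segment $\{(0,\tau,0):|\tau|\le1/2\}$. No Euclidean sphere contains a segment, so $x_k$ has no limit. This proves (c) and completes the proof of Theorem 1. ∎

**Remark 3.** The dimension of the counterexample depends on the architecture and on $p$. Theorem 1 concerns guarantees valid in every finite dimension, and a weaker condition may suffice in a fixed dimension.

## 6. Examples

Assumption 2 is in force throughout this section.

**Example 1.** Let $m\ge2$ and $\alpha_k\asymp k^{-1/2}(\log k)^{-\beta}$. By Theorem 1, this sequence is admissible exactly when
$$\beta\ge\omega/\pi .$$
Square summability would require $\beta>1/2$. In particular, $1/\sqrt k$ is admissible for every two-cluster architecture and for no architecture with three or more clusters.

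**Example 2.** For equal clusters without virtual agents, (3) gives $\omega=\pi/2-\pi/m$. The condition in Example 1 becomes
$$\beta\ge\frac12-\frac1m .$$
The threshold is $0$, $1/6$ and $1/4$ for two, three and four clusters. It does not depend on the number of agents in each cluster.

**Example 3.** For $m\ge3$ clusters of equal size $n_1$, padded to size $N$,
$$\tan\omega=\frac{n_1}{2N-n_1}\cot\frac\pi m .$$
Virtual agents therefore enlarge the set of admissible stepsizes. Enough of them make any given $\beta>0$ admissible, but no finite number makes $\beta=0$ admissible.

**Example 4.** We always have $\pi/(2\omega)>1$ for $m\ge3$, and Example 2 shows that the infimum is $1$. So a sequence is admissible for all architectures exactly when the series in (4) converges for every $p>1$. The sequence $(k\log(k+1))^{-1/2}$ has this property, although it is not square summable.

## 7. Conclusion

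For the cyclic hierarchical projected gradient algorithm with at least two clusters, Hölder continuous gradients and nonincreasing diminishing stepsizes, we have found the exact condition for convergence to a single optimal solution in every finite dimension. The number of clusters, their sizes and the virtual agents enter only through the angle in (3). The corresponding conditions for a fixed dimension, for merely differentiable costs and for time-varying cluster orders are not determined here.
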